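\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\def\hat{\widehat}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\CI}{\mathrm{CI}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\argmin}{arg\,min}
\allowdisplaybreaks

\begin{document}

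\title{Inference for Linear Support Vector Machine without Density Conditions:
the Sharp Dimension Threshold and a Computational Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Root-$n$ confidence intervals for a coefficient of the linear support vector machine (SVM) are justified by smoothness conditions on the density of the features. This paper determines the price of removing these conditions when the dimension $p$ grows with the sample size $n$. We call an interval honest if it is asymptotically valid uniformly over all sub-Gaussian distributions, including those with atoms or with many risk minimizers. For $p\le n^{1-\kappa}$, we prove that the optimal length of an honest interval on regular distributions is of exact order
\[
n^{-1/2}+(p/n)^{3/4}(\log\log n)^{1/2}(\log n)^{-1/4}.
\]
Hence honest root-$n$ inference is possible if and only if $p^3(\log\log n)^2=O(n\log n)$. Below this threshold our interval has the same asymptotic length as the sandwich interval, constant included. The lower bound already holds for two Gaussian classes. We then show that the answer is different in polynomial time. An honest interval of length $O(\sqrt{p/n}\log n)$ can be found by linear programming. If the continuous learning with errors problem is hard, no polynomial-time honest interval improves on this by a power of $n$.
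\end{abstract}

\section{Introduction}\label{sec:intro}

Linear classifiers are routinely fitted to very large samples whose features are word counts, pixel intensities or quantized sensor readings. An analyst who reports a confidence interval for a fitted coefficient can usually control the scale of such features. She can rarely assert that they have a smooth density. For the support vector machine (SVM) this matters, because the hinge loss has a kink. All the curvature of the population risk comes from the distribution of the data on the margin, and a sample says little about that distribution at fine scales.

\citet{wang2018} set out to perform inference on the population SVM coefficients with full statistical efficiency, at low computational cost, and with diverging dimension. Their multi-round distributed linear-type (MDL) estimator gives an interval with the same asymptotic length as the sandwich interval of the pooled SVM. Two of their assumptions have nothing to do with how the data are stored. One feature must have a Lipschitz conditional density, and the dimension must satisfy $p^3\log^2n=o(n)$. The second assumption comes from a remainder of order $(p/n)^{3/4}\sqrt{\log n}$ in their Bahadur representation, and it looks like an artifact of the proof.

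In this paper we ask what can be done when the first assumption is not trusted. We would like an interval with three properties.
\begin{enumerate}
\item It is \emph{honest}: its coverage needs only a tail condition on the features.
\item It is \emph{efficient}: if the distribution happens to be regular, it is asymptotically no longer than the sandwich interval.
\item It can be computed in polynomial time.
\end{enumerate}
For a univariate median, the interval between two order statistics has all three. We determine how far they can be combined for the SVM.

The first two properties are governed by the quantity
\begin{equation}\label{eq:psi}
\psi_{n,p}=\Big(\frac pn\Big)^{3/4}\frac{(\log\log n)^{1/2}}{(\log n)^{1/4}}.
\end{equation}
We construct an honest interval whose length on regular distributions is the sandwich length plus $O(\psi_{n,p})+o(n^{-1/2})$ (Theorem \ref{thm:upper}). We prove that every honest interval has length at least $c\psi_{n,p}$ on some pair of Gaussian classes (Theorem \ref{thm:lower}). Thus the exponent $3/4$ and the dimension $n^{1/3}$ are limits on every honest procedure, and we find their exact logarithmic corrections. Below the threshold, the density condition can be dropped at no first-order cost in length.

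All three properties cannot hold together, under a standard cryptographic assumption, once $p$ is a positive power of $n$. The best length of a polynomial-time honest interval is $\sqrt{p/n}$, up to a factor $n^{o(1)}$ (Theorem \ref{thm:comp}). In polynomial time, one coefficient is therefore essentially as hard to locate honestly as the whole vector.

The form of \eqref{eq:psi} has a simple explanation. The coefficient vector is known only up to distance $r=\sqrt{p/n}$, so the position of each observation relative to the margin is blurred by noise of size $r$. This blur can be undone down to the resolution $h\asymp r/\sqrt{\log n}$. Structure finer than $h$ can be excluded only by searching over all plausible margins, of which there are $(r/h)^{O(p)}$ at this resolution. The relevant statistic has variance of order $h/n$ at each of them. Its maximum is of order $\sqrt{(h/n)\,p\log(r/h)}\asymp\psi_{n,p}$.

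Section \ref{sec:related} reviews earlier work. Section \ref{sec:method} constructs the intervals, and Section \ref{sec:theory} states the results. Section \ref{sec:conclusion} concludes. All proofs are in Appendix \ref{app}.

\section{Related Works}\label{sec:related}

The first line of related work assumes smooth densities. \citet{koo2008} proved a Bahadur representation of the linear SVM in fixed dimension. \citet{wang2018} treated diverging dimension and distributed data, and their smoothed Newton step is the starting point of our construction. Sparse high-dimensional versions are studied by \citet{liang2024} and \citet{zhou2026}. In quantile regression, a condition of the form $p^3\ll n$ appears in \citet{he2000}. It can be relaxed by kernel smoothing when the density is assumed smooth \citep{he2023}. Our lower bound does not conflict with results of that kind, since it concerns intervals that stay valid when smoothness fails. It does separate the hinge loss from the squared loss, for which moment conditions allow root-$n$ inference in nearly linear dimension \citep{chang2026}.

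The second line constructs confidence sets without regularity conditions. \citet{chernozhukov2009} invert a pivotal score statistic in conditional quantile models. \citet{takatsu2025}, the work closest to ours, obtain honest sets for general risk minimizers by comparing empirical risks after a sample split; see also \citet{wangramdas2026}. These are sets for the whole parameter. Their diameter cannot be of smaller order than $\sqrt{p/n}$, so a bound on the diameter does not give a root-$n$ interval for one coordinate. Our linear programming interval is a relaxation of the risk comparison of Takatsu and Kuchibhotla. To our knowledge, neither the optimal honest length for one coefficient nor its polynomial-time counterpart was known. Requiring coverage on a large class and measuring length on a smaller one follows \citet{low1997} and \citet{cai2004}.

We also borrow several techniques. Undoing estimation noise with a band-limited kernel comes from deconvolution \citep{stefanski1990} and from the estimation of nonsmooth functionals \citep{lepski1999}. Estimating a Taylor series by products of independent factors is a standard method of bias reduction; see \citet{koltchinskii2023} and the references there. Maximizing over a confidence set for a nuisance parameter is the device of \citet{berger1994}. Testing only those consequences of an assumption that a procedure needs is the idea of testable learning \citep{rubinfeld2023}. Our hard distributions hide one non-Gaussian direction, as in \citet{diakonikolas2017}. The hardness assumption is due to \citet{bruna2021}, and was applied to agnostic learning of halfspaces by \citet{diakonikolas2023}. The splitting of a Gaussian covariance in our reduction is modeled on the sampler of \citet{peikert2010}.

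\section{Methodology}\label{sec:method}

\subsection{Preliminaries}

We observe $n$ independent copies of $(X,Y)\in\R^p\times\{-1,1\}$, with law $P$. Put $Z=Y(1,X\T)\T$. For $\beta=(\beta_0,\beta_1,\dots,\beta_p)\T$, define
\[
L(\beta)=\E(1-Z\T\beta)_+,\qquad S(\beta)=-\E[Z\,I\{Z\T\beta\le1\}].
\]
We write $\|\cdot\|$ for Euclidean and operator norms, and $B(\beta,t)$ for a closed ball. The subdifferential of $L$ is
\begin{equation}\label{eq:subdiff}
\partial L(\beta)=\big\{-\E[s(Z)Z]:\ I\{z\T\beta<1\}\le s(z)\le I\{z\T\beta\le1\}\big\},
\end{equation}
where $s$ ranges over measurable functions. Indeed, the right side is convex and compact, and its support function is the directional derivative of $L$. In particular $S(\beta)\in\partial L(\beta)$.

The target is $v\T\beta^*$, where $v$ is a given unit vector and $\beta^*$ minimizes $L$. Fix $\alpha\in(0,1/2)$. A sequence of intervals $\CI$ is \emph{honest} if
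\begin{equation}\label{eq:honest}
\liminf_{n\to\infty}\ \inf_{P\in\cP}\ \inf_{\beta^*\in\argmin L}\P(v\T\beta^*\in\CI)\ge1-\alpha .
\end{equation}
Here $\cP$ contains all laws under which $Z$ is sub-Gaussian with a given constant $K$; see (A1) below. The length of $\CI$ is denoted by $|\CI|$.

Let $H$ be the distribution function of an even density whose characteristic function $\varphi$ is infinitely differentiable and supported in $[-1/2,1/2]$. Such a density is obtained by squaring and normalizing the Fourier transform of a smooth even bump supported in $[-1/4,1/4]$. The smoothed gradient is
\begin{equation}\label{eq:Sh}
S_h(\beta)=-\E\Big[Z\,H\Big(\frac{1-Z\T\beta}{h}\Big)\Big]
=-\int H'(t)\,\E[Z\,I\{Z\T\beta\le1-ht\}]\,dt .
\end{equation}
When $ht<1$, the last expectation equals $-S(\beta/(1-ht))$. We use the tuning parameters
\begin{equation}\label{eq:tuning}
d=\max(p+1,n^{0.3}),\quad r=\sqrt{\frac dn},\quad h=\frac{C_0r}{\sqrt{\log(1/r)}},\quad \rho=r^{0.95},\quad\tau=r^{1.4},
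\end{equation}
where $C_0$ is a sufficiently large constant depending only on $K$.

Take four disjoint blocks of indices. The blocks $\cH_1,\cH_2$ have size $n_0=\lceil n/\log n\rceil$, and $\cH_3,\cH_4$ have size $m=\lfloor n/2\rfloor-n_0$. We call $\cH=\cH_3\cup\cH_4$ the main sample. The empirical versions of $L,S,S_h$ on the main sample are $\hat L,\hat S,\hat S_h$.

\subsection{An Initial Estimator and Its Verification}

Let $b$ minimize the empirical hinge loss on $\cH_1$, and let
\[
\hat D=\frac1{n_0r}\sum_{i\in\cH_2}Z_iZ_i\T\Big(1-\frac{|1-Z_i\T b|}{r}\Big)_+ .
\]
For a general $P$ there is no Hessian for $\hat D$ to estimate. We therefore check on the main sample whether $(b,\hat D)$ describes the risk well:
\begin{enumerate}
\item[(T1)] $\|b\|\le2K$, and all eigenvalues of $\hat D$ lie in $[1/(2K),2K]$;
\item[(T2)] $\|\hat S(b)\|\le r\log n$;
\item[(T3)] $\|\gamma-\hat S(b)-\hat D(\beta-b)\|\le\tau$ for all $\beta\in B(b,\rho)$ and $\gamma\in\partial\hat L(\beta)$.
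\end{enumerate}

\subsection{The Certified Interval}

Whenever (T1) holds, define
\[
u=\hat D^{-1}v,\qquad \zeta_i=\hat D^{-1}Z_iI\{Z_i\T b\le1\},\qquad
\bar\zeta=\frac1{2m}\sum_{i\in\cH}\zeta_i,\qquad \hat\sigma^2=\frac1{2m}\sum_{i\in\cH}(v\T\zeta_i)^2 .
\]
The vector $b+\bar\zeta$ is one Newton step from $b$. A second, smoothed step would evaluate $H$ at an argument shifted by the average of the numbers $z\T\zeta_j/h$. The noise in this average causes a bias. To remove it, we replace the shift by a product of independent first-order factors:
\begin{equation}\label{eq:Hhat}
\hat H_l(z)=\Big[\prod_{j\in\cH_l}\Big(1-\frac{z\T\zeta_j}{mh}\,\partial_x\Big)H\Big](x)\ \Big|_{x=(1-z\T b)/h},\qquad l=3,4 .
\end{equation}
The center of our interval is $\hat\nu=v\T(b+\bar\zeta)+\hat B$, where
\[
\hat B=\frac1{2m}\Big\{\sum_{i\in\cH_4}u\T Z_i\,\hat H_3(Z_i)+\sum_{i\in\cH_3}u\T Z_i\,\hat H_4(Z_i)\Big\}.
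\]
It remains to account for the smoothing error. Rather than bound it by an assumption, we measure it:
\begin{equation}\label{eq:Lambda}
\hat\Lambda=\sup\big\{|u\T(\hat S_h(\beta)-\gamma)|:\ \beta\in B(b,r\log^2n),\ \gamma\in\partial\hat L(\beta)\big\}.
\end{equation}
Algorithm \ref{alg} collects these steps. There $z_{\alpha/2}$ is the upper $\alpha/2$ quantile of $\mathcal N(0,1)$.

\begin{algorithm}[ht]
\caption{Certified confidence interval for $v\T\beta^*$}\label{alg}
\begin{algorithmic}[1]
\Require The sample, a unit vector $v$, the level $\alpha$ and the constant $K$.
\State Compute $b$ on $\cH_1$ and $\hat D$ on $\cH_2$.
\If{one of (T1)--(T3) fails}
\State Set $\CI_{\rm cert}=\R$.
\Else
\State Compute $\hat\nu$, $\hat\sigma$ and $\hat\Lambda$, and set
\begin{equation}\label{eq:CI}
\CI_{\rm cert}=\hat\nu\pm\Big(\frac{z_{\alpha/2}\,\hat\sigma}{\sqrt{2m}}+\hat\Lambda+\frac{n^{-1/2}+r^{3/2}}{\log n}\Big).
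\end{equation}
\EndIf
\Ensure The interval $\CI_{\rm cert}$.
\end{algorithmic}
\end{algorithm}

\subsection{A Polynomial-Time Interval}

Both (T3) and \eqref{eq:Lambda} require a search over the cells of a hyperplane arrangement, whose number is exponential in $p$. For a tractable alternative, put $\lambda=\sqrt{(p+1)/n}\,\log n$ and
\begin{equation}\label{eq:LP}
\mathcal C=\big\{\beta:\ \hat L(\beta)\le\hat L(b)+\lambda\|\beta-b\|_\infty\big\},\qquad
\CI_{\rm LP}=\Big[\inf_{\beta\in\mathcal C}v\T\beta,\ \sup_{\beta\in\mathcal C}v\T\beta\Big].
\end{equation}
The set $\mathcal C$ is the union of the $2(p+1)$ polyhedra $\{\beta:\hat L(\beta)\le\hat L(b)\pm\lambda(\beta_j-b_j)\}$. Given $b$, the interval is thus computed by $4(p+1)$ linear programs of polynomial size.

\section{Theoretical Results}\label{sec:theory}

Fix $\kappa\in(0,1/2)$ and $K\ge K_0$, where $K_0$ is the absolute constant of Claim \ref{claim}. We use the following conditions.
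\begin{enumerate}
\item[(A1)] $\E\exp\{(e\T Z)^2/K^2\}\le2$ for every unit vector $e$.
\item[(A2)] $L$ has a minimizer with $\|\beta^*\|\le K$. On $B(\beta^*,1/K)$ it has a Hessian $D(\beta)$ with $\|D(\beta)-D(\beta')\|\le K\|\beta-\beta'\|$. The eigenvalues of $D=D(\beta^*)$ lie in $[1/K,K]$.
\item[(A3)] $1\le p\le n^{1-\kappa}$.
\end{enumerate}
The class $\cP$ in \eqref{eq:honest} is defined by (A1) alone. The \emph{regular} class $\cR\subset\cP$ is defined by (A1) and (A2). For $P\in\cR$, the sandwich variance is
\[
\sigma^2=v\T D^{-1}\,\E[ZZ\T I\{Z\T\beta^*\le1\}]\,D^{-1}v .
\]
The lower bounds concern two Gaussian classes with a common covariance matrix. For $\theta\in\R^{p-1}$, let $P_\theta$ be the law under which $Y$ is a uniform sign and
\begin{equation}\label{eq:gauss}
X\mid Y\sim\mathcal N\left(\binom Y0,\begin{pmatrix}1+\|\theta\|^2&-\theta\T\\-\theta&I_{p-1}\end{pmatrix}\right).
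\end{equation}

\begin{claim}\label{claim}
Conditions (C0)--(C3) of \citet{wang2018} imply (A1) and (A2), with $K$ depending only on their constants. Moreover, there is an absolute constant $K_0$ such that, for $K\ge K_0$ and $\|\theta\|\le1$, we have $P_\theta\in\cR$, and every law $P$ with $dP/dP_\theta\le2$ belongs to $\cP$.
\end{claim}

Throughout, (A3) is assumed. Limits and stochastic orders are uniform over $v$ and over the class of laws under discussion. Positive constants $c,C$ depend only on $K,\kappa,C_0$ and $H$.

Call the pair $(b,\hat D)$ \emph{accurate} for $P$ if (T1) holds, $\|S(b)\|\le2r\log n$, and
\begin{equation}\label{eq:accurate}
\|\gamma-S(b)-\hat D(\beta-b)\|\le2\tau\qquad\text{for all }\beta\in B(b,\rho),\ \gamma\in\partial L(\beta).
\end{equation}
The next two propositions are conditional on $(b,\hat D)$, and are uniform in this pair.

\begin{proposition}\label{prop:check}
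If $P\in\cP$ and $(b,\hat D)$ is not accurate, then the probability that (T1)--(T3) all hold tends to zero.
\end{proposition}

Accuracy alone yields a Bahadur representation. It contains a bias term that can be bounded from the data.

\begin{proposition}\label{prop:bahadur}
If $P\in\cP$ and $(b,\hat D)$ is accurate, then for every minimizer $\beta^*$ of $L$,
\begin{align}
\hat\nu-v\T\beta^*&=v\T(\bar\zeta-\E\zeta)-u\T S_h(\beta^*)+O_\P\big(r^{0.05}(n^{-1/2}+r^{3/2})\big),\label{eq:bahadur}\\
|u\T S_h(\beta^*)|&\le\hat\Lambda+O_\P(r^{0.05}n^{-1/2}).\label{eq:biasbound}
\end{align}
\end{proposition}

\begin{proposition}\label{prop:regular}
If $P\in\cR$, then $\hat\sigma=\sigma+o_\P(1)$. With probability tending to one, (T1)--(T3) hold and $\hat\Lambda\le Cr\sqrt{h\log\log n}$.
\end{proposition}

Together these give our upper bound.

\begin{theorem}\label{thm:upper}
The interval $\CI_{\rm cert}$ is honest. Uniformly over $P\in\cR$,
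\[
|\CI_{\rm cert}|=\frac{2z_{\alpha/2}\,\sigma+o_\P(1)}{\sqrt n}+O_\P(\psi_{n,p}).
\]
\end{theorem}

If $p^3(\log\log n)^2=o(n\log n)$, the last term is negligible and the length is that of the MDL interval. This range contains the range $p^3\log^2n=o(n)$ of \citet{wang2018}. Coverage, however, no longer requires a density, a Hessian or a unique minimizer. The next theorem shows that the term $\psi_{n,p}$ cannot be reduced.

\begin{theorem}\label{thm:lower}
Let $p\to\infty$. There is an absolute constant $c>0$ such that every honest interval for $\beta_1^*$, possibly randomized, satisfies
\[
\liminf_{n\to\infty}\ \sup_{\|\theta\|\le1}P_\theta^{\,n}\big(|\CI|\ge c\,\psi_{n,p}\big)\ge1-2\alpha .
\]
\end{theorem}

\begin{corollary}\label{cor}
The optimal length over $\cR$ of an honest interval for $\beta_1^*$ is $n^{-1/2}+\psi_{n,p}$. That is, an honest interval with $|\CI|=O_\P(\ell_n)$ uniformly over $\cR$ exists if and only if $n^{-1/2}+\psi_{n,p}=O(\ell_n)$. In particular, length $O_\P(n^{-1/2})$ is attainable if and only if
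\[
p^3(\log\log n)^2=O(n\log n).
\]
\end{corollary}

We now restrict the running time. Algorithms may use real arithmetic and draw Gaussian and uniform variables. We assume that continuous learning with errors (CLWE) is hard for them, in the following form.
\begin{enumerate}
\item[(A4)] Let $U_i\sim\mathcal N(0,I_k)$ and $\epsilon_i\sim\mathcal N(0,1/16)$, and let $w$ be uniform on the unit sphere of $\R^k$, all independent. Consider samples $(U_i,y_i)$ in which either $y_i=\sqrt k\,w\T U_i+\epsilon_i \bmod 1$ for all $i$, or the $y_i$ are independent uniform variables on $[0,1)$. No algorithm running in time polynomial in $k$ distinguishes the two cases with an advantage that stays bounded away from zero for all large $k$.
\end{enumerate}
In the notation of \citet{bruna2021}, this is $\mathrm{CLWE}_{\beta,\gamma}$ with $\gamma=\sqrt{2\pi k}$ and $\beta=\sqrt{2\pi}/4$. They prove that if $\gamma\ge2\sqrt k$, $0<\beta<1$ and $\gamma/\beta$ is polynomially bounded, then an efficient algorithm for this problem gives an efficient quantum algorithm that approximates worst-case lattice problems within polynomial factors.

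\begin{theorem}\label{thm:comp}
{\rm(a)} The interval $\CI_{\rm LP}$ is honest, with coverage tending to one. Uniformly over $\cR$, we have $|\CI_{\rm LP}|=O_\P(\sqrt{p/n}\,\log n)$.

{\rm(b)} Assume (A4), and let $p=\lfloor n^\eta\rfloor$ for a rational $\eta\in(0,1)$. Then every honest polynomial-time interval for $\beta_1^*$ satisfies, for every $\epsilon>0$,
\[
\limsup_{n\to\infty}\ \sup_{\|\theta\|\le1}P_\theta^{\,n}\big(|\CI|\ge n^{-\epsilon}\sqrt{p/n}\big)\ge1-2\alpha .
\]
\end{theorem}

For example, at $p=n^{1/3}$ the optimal honest length is $n^{-1/2}$, while the optimal exponent in polynomial time is that of $n^{-1/3}$.

\begin{remark}[The hard distributions]
The lower bounds use neither atoms nor heavy tails. They use coverage only at the laws $P_\theta$ and at laws whose likelihood ratio to some $P_\theta$ is infinitely differentiable and tends to one uniformly. Assuming that the likelihood ratio to a Gaussian model lies in $[0.99,1.01]$ therefore changes neither rate. Since the procedures may see all the data, the bounds apply to every distributed protocol as well.
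\end{remark}

\begin{remark}[When the checks fail]
By Theorem \ref{thm:comp}(a), Algorithm \ref{alg} may return $\CI_{\rm LP}$ instead of $\R$ without affecting Theorem \ref{thm:upper}.
\end{remark}

\begin{remark}[Quantile regression]
The hard distributions come from the linear model $W=T-\theta\T U$, with Gaussian design $U$ and independent errors $T$. Both lower bounds hold for the intercept in the quantile regression of $W$ on $U$, at any fixed level. In the proofs, let $t_g$ be the corresponding quantile of $T$, take $t_g$ as the target, and omit the factor $t$ from the integrals in Lemma \ref{lem:shift}.
\end{remark}

\section{Conclusions and Future Works}\label{sec:conclusion}

We have found the optimal length of a confidence interval for an SVM coefficient whose validity rests only on a tail condition. Honesty costs nothing to first order when $p^3(\log\log n)^2=o(n\log n)$, and it rules out the root-$n$ rate beyond this order. Under (A4), a fast interval that is polynomially shorter than $\sqrt{p/n}$ must rely on a further assumption, such as the density condition behind the MDL interval.

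Algorithm \ref{alg} is a theoretical benchmark. It uses pooled data, its guarantees are asymptotic, and we report no simulations. It would be interesting to find the lengths attainable with running times between polynomial and exponential, and the communication needed for honest inference. Sparse and kernel SVMs also remain to be studied.

\appendix
\section{Proofs for Results}\label{app}

By (A3) and \eqref{eq:tuning}, $n^{-0.35}\le r\le2n^{-\kappa/2}$. Hence $\log(1/r)\asymp\log n$, and any positive power of $r$ absorbs any power of $\log n$. We always take $n$ large. We write $x\lessapprox y$ if $x=O(n^\epsilon y)$ for every $\epsilon>0$. The letter $e$ denotes a unit vector.

\subsection{Technical Lemmas}

For $j\ge1$ we have $H^{(j)}(x)=(2\pi)^{-1}\int\varphi(\omega)(\ii\omega)^{j-1}\exp(\ii\omega x)\,d\omega$. Since $|\omega|\le1/2$ on the support of $\varphi$, the first 40 derivatives of $\varphi(\omega)\omega^{j-1}$ are bounded uniformly in $j$. Also, $H'$ decays faster than any power. Therefore
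\begin{equation}\label{eq:decay}
|H(x)-I\{x\ge0\}|+\sup_{j\ge1}|H^{(j)}(x)|\le C(1+|x|)^{-40}.
\end{equation}
Put $w_\beta(z)=(1+|1-z\T\beta|/h)^{-40}$.

The first two lemmas concern an arbitrary $P\in\cP$ and a fixed accurate pair $(b,\hat D)$. Define
\[
\bar\beta=b+\E\zeta=b-\hat D^{-1}S(b),\qquad R(\beta)=u\T S_h(\beta)-v\T(\beta-\bar\beta).
\]
Note that $\|u\|\le2K$ and $\|\bar\beta-b\|\le4Kr\log n$.

\begin{lemma}\label{lem:accurate}
Let $P\in\cP$ and let $(b,\hat D)$ be accurate.
\begin{enumerate}
\item[(i)] Every minimizer of $L$ satisfies $\|\beta^*-b\|\le r\log^2n$ and $\|\beta^*-\bar\beta\|\le4K\tau$.
\item[(ii)] For $\beta\in B(b,\rho/2)$ we have $\E w_\beta(Z)\le Ch$. Hence $\E[w_\beta(Z)|\Xi|]\lessapprox r$ whenever $\|\Xi\|_{L^a}\lessapprox1$ for every fixed $a<\infty$.
\item[(iii)] On $B(b,\rho/4)$ we have $\|\nabla R\|\lessapprox r^{0.2}$ and $\|\nabla^2R\|\lessapprox r^{-0.9}$.
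\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $t=r\log^2n$. For every $e$, accuracy gives
\[
e\T S(b+te)\ge t/(2K)-2r\log n-2\tau>0 .
\]
By convexity, all minimizers lie in $B(b,t)$. Taking $\beta=\beta^*$ and $\gamma=0$ in \eqref{eq:accurate} gives $\|\hat D(\beta^*-\bar\beta)\|\le2\tau$.

(ii) If $0<t\le c\rho$ with $c$ small, both points $\beta/(1\pm t)$ lie in $B(b,\rho)$. Then
\begin{align*}
\tfrac12\P(|1-Z\T\beta|<t)&\le\E[Z\T\beta\,I\{1-t<Z\T\beta\le1+t\}]\\
&=\beta\T\Big\{S\Big(\frac\beta{1-t}\Big)-S\Big(\frac\beta{1+t}\Big)\Big\}\le C(t+\tau).
\end{align*}
Sum over $t=2^jh\le c\rho$, using $\tau\le h$. The remaining region contributes at most $C(h/\rho)^{40}\le Cr^2$. This gives $\E w_\beta\le Ch$. The second statement follows from $w_\beta\le1$ and H\"older's inequality with an exponent close to one.

(iii) Let $\beta\in B(b,\rho/2)$. In \eqref{eq:Sh}, the range $|ht|>c\rho$ contributes $O(r^2)$. On the other range, apply \eqref{eq:accurate} to $S(\beta/(1-ht))$. Since $H'$ is even, $\int_{|ht|\le c\rho}H'(t)(1-ht)^{-1}dt=1+O(r^2)$. We obtain
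\[
|R(\beta)|=|u\T\{S_h(\beta)-S(b)-\hat D(\beta-b)\}|\le C\tau .
\]
Differentiation under the expectation, \eqref{eq:decay} and (ii) give $\|\nabla^jR(\beta)\|\lessapprox r^{1-j}$ for $j=2,3$. A twice differentiable function on $[0,t]$ satisfies $|f'(0)|\le2t^{-1}\sup|f|+t\sup|f''|$. Applying this to $R$ along segments of length $r^{1.2}$ gives $\|\nabla R\|\lessapprox r^{0.2}$ on $B(b,\rho/3)$. Applying it to the directional derivatives of $R$ along segments of length $r^{1.1}$ gives the second bound.
\end{proof}

\begin{lemma}\label{lem:deconv}
Let $P\in\cP$ and let $(b,\hat D)$ be accurate. If $C_0$ is large enough in terms of $K$, then $\hat B=-u\T S_h(\bar\beta)+O_\P(r^{0.05}n^{-1/2})$.
\end{lemma}

\begin{proof}
Let $\bar\zeta_l$ be the mean of the $\zeta_i$ over $\cH_l$. It suffices to prove that
\begin{equation}\label{eq:half}
\frac1m\sum_{i\in\cH_4}u\T Z_i\hat H_3(Z_i)=v\T(\bar\zeta_4-\bar\zeta_3)-u\T S_h(\bar\beta)+O_\P(r^{0.05}n^{-1/2}),
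\end{equation}
and to average this with the statement in which the two blocks are exchanged.

\emph{Step 1: an orthogonal expansion.} Let $\Sigma=\Cov(\zeta)$; its norm is bounded in terms of $K$ alone. For fixed $z$, put
\[
x=\frac{1-z\T b}{h},\qquad\mu=\frac{z\T\E\zeta}{h},\qquad\xi_i=\frac{z\T(\zeta_i-\E\zeta)}{h}.
\]
Then $x-\mu=(1-z\T\bar\beta)/h$. Write each factor in \eqref{eq:Hhat} as $(1-\mu\partial_x/m)-\xi_i\partial_x/m$ and expand:
\begin{equation}\label{eq:hoeffding}
\hat H_3(z)=\sum_{j=0}^m\frac{(-1)^j}{m^j}F_j(z)\sum_{\substack{A\subset\cH_3\\|A|=j}}\prod_{i\in A}\xi_i,
\qquad F_j(z)=\Big[\Big(1-\frac\mu m\partial_x\Big)^{m-j}H^{(j)}\Big](x).
\end{equation}
Products indexed by different sets $A$ are orthogonal, also when they are evaluated at different points $z,z'$. Put $\Gamma(z,z')=z\T\Sigma z'/(mh^2)$. For $j\ge1$, the covariance of the $j$-th terms at $z$ and $z'$ is
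\begin{equation}\label{eq:cov}
\binom mjm^{-j}F_j(z)F_j(z')\Gamma(z,z')^j,\qquad\text{where }\binom mjm^{-j}\le\frac1{j!}.
\end{equation}
For $|\omega|\le1$, a telescoping sum gives
\[
\big|(1-\ii\omega\mu/m)^{m-j}-\exp(-\ii\omega\mu)\big|\le m^{-1}\big\{\omega^2\mu^2\exp(\mu^2/m)+j|\omega\mu|\big\}.
\]
Multiply by $|\varphi(\omega)||\omega|^{j-1}$ and integrate. For all $0\le j\le m$, this yields
\begin{equation}\label{eq:Fj}
|F_j(z)-H^{(j)}(x-\mu)|\le C\varepsilon(z),\qquad\varepsilon(z)=m^{-1}(1+\mu^2)\exp(\mu^2/m).
\end{equation}
In particular $|F_j|\le C\bar w$ for $j\ge1$, where $\bar w=w_{\bar\beta}+\varepsilon$. The variable $\mu(Z)$ has sub-Gaussian norm $O(\log^{3/2}n)$. Hence $\|\varepsilon(Z)\|_{L^a}\lessapprox1/n$ for every fixed $a$. By Lemma \ref{lem:accurate}(ii), both $\bar w(Z)$ and $\bar w(Z)^2$ have $L^{50/49}$ norm $\lessapprox r^{0.98}$.

\emph{Step 2: the choice of $C_0$.} By (A1), $\E\exp(y\T Z)\le2\exp(K^2\|y\|^2/4)$. Averaging over $y\sim\mathcal N(0,2tI)$ gives $\E\exp(t\|Z\|^2)\le2(1-K^2t)^{-d/2}$ for $0\le t<K^{-2}$. Moreover,
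\[
\Gamma(z,z)\le C_K\frac{\log(1/r)}{C_0^2d}\|z\|^2,\qquad\frac{\log(1/r)}d\to0,
\]
where $C_K$ depends only on $K$. We may therefore fix $C_0$ so that
\begin{equation}\label{eq:expmoment}
\|\exp\Gamma(Z,Z)\|_{L^{100}}\le2r^{-0.01}.
\end{equation}

\emph{Step 3: the randomness in $\cH_4$.} We have $|H(x-\mu)-I\{x\ge0\}|\le C(1+|\mu|)^{40}w_{\bar\beta}(z)$, because $I\{x\ge0\}\ne I\{x-\mu\ge0\}$ implies $|x-\mu|\le|\mu|$. By \eqref{eq:hoeffding}--\eqref{eq:Fj},
\[
\E\big(\hat H_3(z)-I\{z\T b\le1\}\big)^2\le C\bar w(z)^2\big\{(1+|\mu|)^{80}+\exp\Gamma(z,z)\big\}.
\]
Multiply by $(u\T z)^2$ and integrate over $z$. By H\"older's inequality with exponents $50/49$, $100$ and $100$, the result is $\lessapprox r^{0.97}$. Let $\Psi=\int u\T z\,\hat H_3(z)\,dP(z)$, and recall that $v\T\zeta=u\T ZI\{Z\T b\le1\}$. Taking the variance conditionally on $\cH_3$, we get
\begin{equation}\label{eq:step3}
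\frac1m\sum_{i\in\cH_4}u\T Z_i\hat H_3(Z_i)=\Psi+v\T(\bar\zeta_4-\E\zeta)+O_\P(r^{0.4}n^{-1/2}).
\end{equation}

\emph{Step 4: the randomness in $\cH_3$.} Decompose $\Psi=\sum_j\Psi_j$ according to \eqref{eq:hoeffding}. By \eqref{eq:Fj}, $|\Psi_0+u\T S_h(\bar\beta)|\lessapprox1/n$.

Next, $\Psi_1=-M_1\T(\bar\zeta_3-\E\zeta)$, where $M_1=h^{-1}\E[u\T Z\,F_1(Z)Z]$. By \eqref{eq:Fj}, $\|M_1-v-\nabla R(\bar\beta)\|\lessapprox1/(nr)\le r$. Lemma \ref{lem:accurate}(iii) then gives
\[
\E\{\Psi_1+v\T(\bar\zeta_3-\E\zeta)\}^2\lessapprox r^{0.4}/n .
\]

Similarly, $\Psi_2=m^{-2}\sum_{i<i'}(\zeta_i-\E\zeta)\T M_2(\zeta_{i'}-\E\zeta)$, where $M_2=h^{-2}\E[u\T Z\,F_2(Z)ZZ\T]$. Here $\|M_2+\nabla^2R(\bar\beta)\|\lessapprox1/d$, so that $\|M_2\|\lessapprox r^{-0.9}$ and
\[
\E\Psi_2^2\le Cd\|M_2\|^2/n^2\lessapprox r^{0.2}/n .
\]

For the remaining terms, let $Z'$ be an independent copy of $Z$, and write $\Gamma=\Gamma(Z,Z')$. By \eqref{eq:cov},
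\[
\sum_{j\ge3}\E\Psi_j^2\le C\,\E\big[\bar w(Z)\bar w(Z')\cdot\exp|\Gamma|\cdot|u\T Z||u\T Z'||\Gamma|^3\big].
\]
By independence, the first factor has $L^{50/49}$ norm $\lessapprox r^{1.96}$. The second has $L^{100}$ norm at most $2r^{-0.01}$, by \eqref{eq:expmoment} and $2|\Gamma|\le\Gamma(Z,Z)+\Gamma(Z',Z')$. Conditioning on $Z'$ shows that $\|Z\T\Sigma Z'\|_{L^a}=O(\sqrt d)$ for every fixed $a$. Hence the third factor has $L^{100}$ norm $\lessapprox d^{-3/2}$. Since $d^{-1/2}\le n^{-0.15}\le r^{0.4}$,
\[
\sum_{j\ge3}\E\Psi_j^2\lessapprox r^{1.95}d^{-3/2}=r^{-0.05}d^{-1/2}/n\le r^{0.35}/n .
\]
Substituting these four bounds into \eqref{eq:step3} proves \eqref{eq:half}.
\end{proof}

For regular laws we use the following form of Bernstein's inequality. Suppose that $\E\exp(|\xi|/C_1)\le2$ and $\E\xi^2\le V$. Then, for $x\ge1$, the mean $\bar\xi$ of $N$ independent copies satisfies
\begin{equation}\label{eq:bernstein}
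\P\Big(|\bar\xi-\E\xi|>C\sqrt{\frac{Vx}N}+C\frac{x\log n}N\Big)\le2\exp(-x),
\end{equation}
where $C$ depends on $C_1$. Indeed, splitting at $|\xi|=2C_1\log n$ gives $\E|\xi|^j\le V(2C_1\log n)^{j-2}+2j!(2C_1)^j/n$ for $j\ge2$. This is Bernstein's moment condition with variance factor $C(V+1/n)$ and scale $C\log n$ \citep[Theorem 2.10]{boucheron2013}.

\begin{lemma}\label{lem:regular}
Let $P\in\cR$. The following statements hold with $r=\sqrt{d/n}$, both for the $d$ in \eqref{eq:tuning} and for $d=p+1$.
\begin{enumerate}
\item[(i)] For $\beta\in B(\beta^*,1/(2K))$ and $t>0$, we have $\E[(e\T Z)^2I\{|1-Z\T\beta|\le t\}]\le Ct$.
\item[(ii)] Let $t\ge r^2$ be nonrandom. With probability tending to one, $\max_i\|Z_i\|\le n$ and
\[
\|\gamma-\gamma'-S(\beta)+S(\beta')\|\le Cr\sqrt t\,\log^3n
\]
for all $\beta,\beta'\in B(\beta^*,1/(2K))$ with $\|\beta-\beta'\|\le t$, and all $\gamma\in\partial\hat L(\beta)$, $\gamma'\in\partial\hat L(\beta')$. The same holds for the empirical risk on $\cH_1$.
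\item[(iii)] With probability tending to one, $\|b-\beta^*\|\le r\log^{3/4}n$ and $\|\hat S(b)\|\le r\log n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) It suffices to consider $t\le c$. Use \eqref{eq:Sh} with bandwidth $t$ and with the triangular density in place of $H'$. Differentiation in $\beta$ gives
\begin{equation}\label{eq:tri}
\frac1t\E\Big[ZZ\T\Big(1-\frac{|1-Z\T\beta|}t\Big)_+\Big]=\int_{-1}^1\frac{1-|x|}{1-tx}\,D\Big(\frac\beta{1-tx}\Big)dx .
\end{equation}
The right side has bounded norm. Replacing $t$ by $2t$ proves (i).

(ii) Suppose $\|\beta-\beta'\|\le2t$. If $I\{Z\T\beta\le1\}\ne I\{Z\T\beta'\le1\}$, then $|1-Z\T\beta|\le t\log n$ or $|Z\T(\beta-\beta')|>t\log n$. By (i) and (A1),
\begin{equation}\label{eq:wedge}
\E\big[(e\T Z)^2\,|I\{Z\T\beta\le1\}-I\{Z\T\beta'\le1\}|\big]\le Ct\log n .
\end{equation}
Take an $n^{-3}$-net of the ball and a $1/2$-net of the unit sphere. Apply \eqref{eq:bernstein} with $x=Cd\log n$ and $N\ge n/\log n$, and take a union bound. This proves the inequality for $\gamma=\hat S(\beta)$ and $\gamma'=\hat S(\beta')$ at all pairs of net points within distance $2t$. In the same way, (i) gives
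\[
\frac1N\sum_i|e\T Z_i|\,I\{|1-Z_i\T\beta^\circ|\le n^{-2}\}\le Cr^2\log^3n
\]
for all net points $\beta^\circ$ and $e$. By Markov's inequality, $\P(\max_i\|Z_i\|>n)\le Cd/n\to0$. Outside this event, if $\|\beta-\beta^\circ\|\le n^{-3}$ and $\gamma\in\partial\hat L(\beta)$, only the observations in the last display contribute to $\gamma-\hat S(\beta^\circ)$. Its norm is thus at most $Cr^2\log^3n\le Cr\sqrt t\log^3n$. Since $S$ is Lipschitz on the ball, (ii) follows.

(iii) Let $\hat S^{(1)}$ be the empirical version of $S$ on $\cH_1$, and let $t=r\log^{3/4}n$. As $S(\beta^*)=0$, we have $\|\hat S^{(1)}(\beta^*)\|=O_\P(r\sqrt{\log n})$. By (ii) and (A2), with probability tending to one,
\[
\inf_e e\T\hat S^{(1)}(\beta^*+te)\ge t/(2K)-\|\hat S^{(1)}(\beta^*)\|-Cr\sqrt t\log^3n>0 .
\]
Convexity then gives $\|b-\beta^*\|\le t$, so that $\|S(b)\|\le Ct$. Finally, $\|\hat S(b)-S(b)\|=O_\P(r)$, because $b$ is independent of the main sample.
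\end{proof}

We turn to the distributions used in the lower bounds. Put $q=p-1$. Let $f_0$ be the $\mathcal N(1,1)$ density and $\phi$ the $\mathcal N(0,1/2)$ density. Define
\[
\chi(t)=\frac13\int_{t-1/2}^{t+1/2}\phi(x-1)\,dx .
\]
Since $\phi\ge1/3$ on $[-1/2,1/2]$ and $f_0=\phi(\cdot-1)*\phi$, we have $0<\chi\le f_0$. Let $g$ be smooth and $1$-periodic, with $\int_0^1g=0$ and $\|g\|_\infty\to0$. Then $\int\chi g=0$, so
\[
f_g=f_0+\chi g
\]
is a density with $|f_g/f_0-1|\le\|g\|_\infty$. Let $T\sim f_g$, $U\sim\mathcal N(0,I_q)$ and a uniform sign $Y$ be independent. Denote by $P_{\theta,g}$ the law of $(X,Y)$, where
\[
X=Y\binom WU,\qquad W=T-\theta\T U .
\]
Then $P_{\theta,0}=P_\theta$ and $dP_{\theta,g}/dP_\theta=f_g(T)/f_0(T)$. By Claim \ref{claim}, $P_{\theta,g}\in\cP$ when $\|\theta\|\le1$.

The function $x\mapsto\int_{-\infty}^xtf_g(t)\,dt$ is negative at zero and increases strictly on $(0,\infty)$ to $\E T>0$. Let $t_g$ be its positive root, and let $t_0$ be the root for $g=0$. The vector $\beta^*=(0,1,\theta\T)\T/t_g$ satisfies $Z\T\beta^*=T/t_g$, and hence $S(\beta^*)=0$. It is therefore a minimizer of $L$, with $\beta_1^*=1/t_g$ for every $\theta$.

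\begin{lemma}\label{lem:shift}
Let $a\to0$ and $J\to\infty$. Suppose that $g=G''$ for a smooth $1$-periodic $G$ with
\[
\|g\|_\infty\le Ca,\qquad G'(t_0)\le-ca/J,\qquad\|G\|_\infty\le Ca/J^2 .
\]
Then $1/t_0-1/t_g\ge c'a/J$ for large $n$, where $c'>0$ depends only on $c$.
\end{lemma}

\begin{proof}
The function $t\chi(t)$ and its derivatives decay rapidly. Two integrations by parts give
\[
\int_{-\infty}^{t_0}tf_g(t)\,dt=\int_{-\infty}^{t_0}t\chi(t)G''(t)\,dt=t_0\chi(t_0)G'(t_0)+O(\|G\|_\infty)\le-\frac{c\,t_0\chi(t_0)}2\cdot\frac aJ .
\]
Since $|tf_g(t)|\le2|t|f_0(t)$ is bounded, $t_g-t_0$ is at least a constant times $a/J$.
\end{proof}

Let $\M_g$ be the law of $n$ observations from $P_{\theta,g}$, where $\theta\sim\mathcal N(0,I_q/n)$ is drawn once. Let $\Q_g$ be the law of the pairs $(U_i,y_i)_{i\le n}$ with
\[
y_i=\epsilon_i-\theta_1\T U_i\bmod1 .
\]
Here $U_i\sim\mathcal N(0,I_q)$ and $\theta_1\sim\mathcal N(0,I_q/(20n))$, the $\epsilon_i$ have density $1+g$ on $[0,1)$, and all are independent. Under $\Q_0$, the $y_i$ are uniform and independent of the $U_i$. The next lemma embeds this periodic testing problem in the SVM problem. Both lower bounds rest on it.

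\begin{lemma}\label{lem:reduction}
There is a randomized polynomial-time map, not depending on $g$, that sends $\Q_g$ to a law within $o(1)$ of $\M_g$ in total variation.
\end{lemma}

\begin{proof}
Let $\mathbf U$ be the $n\times q$ matrix with rows $U_i\T$. We have $\|\mathbf U\|\le3\sqrt n$ with probability at least $1-\exp(-n/2)$. We condition on such a matrix; otherwise the output is arbitrary.

Consider the auxiliary Gaussian model
\begin{equation}\label{eq:aux}
V=\xi-\mathbf U\theta,\qquad\xi\sim\mathcal N(\mathbf 1,I_n/2),\qquad\theta\sim\mathcal N(0,I_q/n),
\end{equation}
with $\xi$ and $\theta$ independent. Given $V$, the vector $\theta$ is Gaussian with covariance $\Omega=(nI_q+2\mathbf U\T\mathbf U)^{-1}$ and mean $2\Omega\mathbf U\T(\mathbf 1-V)$. All eigenvalues of $\Omega$ are at least $1/(19n)$. The map acts as follows.
\begin{enumerate}
\item Draw $V$ from its marginal law in \eqref{eq:aux}. Then draw a Gaussian vector $\theta_0$ with mean $2\Omega\mathbf U\T(\mathbf 1-V)$ and covariance $\Omega-I_q/(20n)$.
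\item Independently for each $i$, with probability $1/3$, let $\Delta_i\in[-1/2,1/2)$ be congruent to $y_i-V_i-\theta_0\T U_i$ modulo one. Otherwise, draw $\Delta_i$ from the density $\frac32(\phi-\frac13I_{[-1/2,1/2)})$, by rejection sampling with at most $n$ trials.
\item Put $W_i=V_i+\Delta_i$, draw uniform signs $Y_i$, and output $X_i=Y_i(W_i,U_i\T)\T$ and $Y_i$.
\end{enumerate}
The cap on the number of trials changes the law by $o(1)$, so we ignore it.

Put $\theta=\theta_0+\theta_1$ and $\xi=V+\mathbf U\theta$. The unknown vector $\theta_1$ is independent of $(\mathbf U,V,\theta_0)$, and it supplies exactly the missing part of the covariance $\Omega$. Thus $(V,\theta,\xi)$ has the joint law \eqref{eq:aux}, and it is independent of the $\epsilon_i$.

Now $W_i=T_i-\theta\T U_i$, where $T_i=\xi_i+\Delta_i$. In the first case of step 2, $\Delta_i\equiv\epsilon_i-\xi_i$ modulo one. Given $\xi_i$, the variable $T_i$ then has density $(1+g(t))I\{|t-\xi_i|\le1/2\}$. Combining the two cases, its conditional density is
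\[
\phi(t-\xi_i)+\tfrac13g(t)I\{|t-\xi_i|\le1/2\}.
\]
Integrating over $\xi_i$ gives $f_g$. Each $T_i$ is a function of $\xi_i$, $\epsilon_i$ and fresh randomness. So the $T_i$ are independent of each other and of $\theta$, and their law does not depend on $\mathbf U$. The output therefore has the conditional law of $\M_g$ given $\mathbf U$.
\end{proof}

\subsection{Proofs of the Main Results}

\begin{proof}[Proof of Proposition \ref{prop:check}]
We may assume that (T1) holds. If $\|S(b)\|>2r\log n$, then (T2) has probability at most $C/\log^2n$, because $\E\|\hat S(b)-S(b)\|^2\le Cr^2$.

Otherwise \eqref{eq:accurate} fails. By \eqref{eq:subdiff}, there are $\beta\in B(b,\rho)$, a subgradient $\gamma=-\E[s(Z)Z]$ at $\beta$ and a unit vector $e$ such that $e\T\{\gamma-S(b)-\hat D(\beta-b)\}>2\tau$. None of these depends on the main sample. The vector $\hat\gamma=-(2m)^{-1}\sum_{i\in\cH}s(Z_i)Z_i$ belongs to $\partial\hat L(\beta)$. The variable $e\T(\hat\gamma-\hat S(b))$ has mean $e\T(\gamma-S(b))$ and variance at most $C/n$. Hence (T3) has probability at most $C/(n\tau^2)\le Cn^{-0.02}$.
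\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bahadur}]
By the definition of $R$,
\[
v\T\beta^*=v\T\bar\beta-u\T S_h(\bar\beta)+u\T S_h(\beta^*)+R(\bar\beta)-R(\beta^*).
\]
Both $\bar\beta$ and $\beta^*$ lie in $B(b,\rho/4)$. Lemma \ref{lem:accurate} gives $|R(\bar\beta)-R(\beta^*)|\lessapprox r^{0.2}\tau=r^{1.6}$. Since $\hat\nu=v\T\bar\beta+v\T(\bar\zeta-\E\zeta)+\hat B$, Lemma \ref{lem:deconv} yields \eqref{eq:bahadur}.

By \eqref{eq:subdiff}, choose $s$ at $\beta^*$ with $\E[s(Z)Z]=0$, and define $\hat\gamma\in\partial\hat L(\beta^*)$ as in the previous proof. Then
\[
u\T(\hat S_h(\beta^*)-\hat\gamma)=\frac1{2m}\sum_{i\in\cH}u\T Z_i\Big\{s(Z_i)-H\Big(\frac{1-Z_i\T\beta^*}h\Big)\Big\}.
\]
By Lemma \ref{lem:accurate}(i), the absolute value of this variable is at most $\hat\Lambda$. Its mean is $u\T S_h(\beta^*)$. The term in braces is bounded by $Cw_{\beta^*}(Z_i)$, so its variance is $\lessapprox r/n$ by Lemma \ref{lem:accurate}(ii). This proves \eqref{eq:biasbound}.
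\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:regular}]
All bounds on random quantities in this proof hold with probability tending to one. By Lemma \ref{lem:regular}(iii), (T2) holds and $\|b-\beta^*\|\le r\log n$.

By \eqref{eq:tri}, $\|\E(\hat D\mid b)-D\|\le Cr\log n$. Given $b$, apply \eqref{eq:bernstein} to $(e\T Z)^2(1-|1-Z\T b|/r)_+$, with $e$ in a $1/4$-net of the sphere and $x=Cd$. The second moment is $\lessapprox r$, by Lemma \ref{lem:regular}(i) and truncation at $|e\T Z|=\log n$. We obtain $\|\hat D-D\|\lessapprox r^{1/2}$. In particular (T1) holds. By Lemma \ref{lem:regular}(ii) with $t=\rho$ and by (A2), the left side of (T3) is at most
\[
Cr\sqrt\rho\,\log^3n+C\rho^2+\rho\|\hat D-D\|\lessapprox r^{1.45}.
\]
So (T3) holds too.

Given $(b,\hat D)$, the variable $\hat\sigma^2$ has mean $\E[(u\T Z)^2I\{Z\T b\le1\}]$ and variance $O(1/n)$. By \eqref{eq:wedge} and $\|u-D^{-1}v\|=o_\P(1)$, this mean is $\sigma^2+o_\P(1)$.

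To bound $\hat\Lambda$, again condition on $(b,\hat D)$. For $\beta\in B(b,r\log^2n)$, the map $x\mapsto S(\beta/(1-x))$ has a Lipschitz derivative on $|x|\le c$. Since $H'$ is even and decays rapidly, \eqref{eq:Sh} gives $\|S_h(\beta)-S(\beta)\|\le Ch^2$. It remains to bound the centered quantity
\[
\Pi(\beta,\gamma)=u\T\{\hat S_h(\beta)-S_h(\beta)\}-u\T\{\gamma-S(\beta)\}.
\]
Let $t=h/\log^8n$. The ball has a $t$-net with at most $(\log n)^{11d}$ points. At a net point, $\Pi(\beta,\hat S(\beta))$ is a centered mean of variables bounded by $C|u\T Z|w_\beta(Z)$. Their second moment is at most $Ch$, by Lemma \ref{lem:regular}(i) and a dyadic sum. Applying \eqref{eq:bernstein} with $x=12d\log\log n$, we get
\[
\max_{\beta\text{ in the net}}|\Pi(\beta,\hat S(\beta))|\le Cr\sqrt{h\log\log n}+Cr^2\log^2n .
\]
Now move from an arbitrary $(\beta,\gamma)$ to the nearest net point, and use Lemma \ref{lem:regular}(ii) at scale $2t$. The second term of $\Pi$ changes by at most $Cr\sqrt t\log^3n\le Cr\sqrt h$. By \eqref{eq:Sh}, the first term is an average of $u\T(\hat S-S)(\beta/(1-hx))$ over $|hx|\le c$, up to an error $Cn\int_{|hx|>c}H'(x)\,dx=O(1/n)$. It therefore changes by at most $Cr\sqrt h$ as well. Altogether $\hat\Lambda\le Cr\sqrt{h\log\log n}$.
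\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Condition on $(b,\hat D)$. If the pair is not accurate, then $\CI_{\rm cert}=\R$ with probability tending to one, by Proposition \ref{prop:check}. Suppose it is accurate. It suffices to show that the right side of \eqref{eq:CI} covers $v\T\beta^*$ with probability at least $1-\alpha-o(1)$.

Let $\varsigma^2=\Var(v\T\zeta)$. The fourth moment of $v\T\zeta$ is bounded, so $\hat\sigma\ge\varsigma-O_\P(n^{-1/4})$. By Proposition \ref{prop:bahadur}, the coverage probability is at least
\[
\P\Big(|v\T(\bar\zeta-\E\zeta)|\le\frac{z_{\alpha/2}\,\varsigma}{\sqrt{2m}}+\frac1{2\sqrt n\log n}\Big)-o(1).
\]
If $\varsigma\le\log^{-2}n$, this tends to one by Chebyshev's inequality. Otherwise it is at least $1-\alpha-Cn^{-1/2}\log^6n-o(1)$, by the Berry--Esseen theorem. All bounds are uniform, which proves \eqref{eq:honest}.

The length follows from Proposition \ref{prop:regular} and $2m/n\to1$. Indeed, $r\sqrt{h\log\log n}+r^{3/2}/\log n$ is $O(\psi_{n,p})$ when $d=p+1$, and it is $o(n^{-1/2})$ when $d=n^{0.3}$.
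\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Suppose that $1/t_0-1/t_g\ge\delta$, and consider the event $\mathcal A=\{1/t_0\in\CI,\ |\CI|<\delta\}$. On this event the interval misses $1/t_g$. The prior gives mass at most $q/n\to0$ to $\|\theta\|>1$. Honesty therefore implies $\M_g(\mathcal A)\le\alpha+o(1)$ and
\begin{equation}\label{eq:advantage}
\M_0(\mathcal A)-\M_g(\mathcal A)\ge1-2\alpha-\sup_{\|\theta\|\le1}P_\theta^{\,n}(|\CI|\ge\delta)-o(1).
\end{equation}
Choose
\[
J=\Big\lceil2\sqrt{\frac{n\log n}q}\Big\rceil,\qquad a^2=\frac{Jq\log\log n}{4n},\qquad
g(t)=\frac aJ\sum_{j=J+1}^{2J}\sin\big(2\pi j(t-t_0)\big).
\]
By (A3), $\|g\|_\infty\le a\to0$. We have $g=G''$ for $G(t)=-\frac aJ\sum_j(2\pi j)^{-2}\sin(2\pi j(t-t_0))$. Here $G'(t_0)\le-a/(4\pi J)$ and $\|G\|_\infty\le a/J^2$. Since $a/J\asymp\psi_{n,p}$, Lemma \ref{lem:shift} allows $\delta=c\psi_{n,p}$. By Lemma \ref{lem:reduction} and \eqref{eq:advantage}, it remains to show that the total variation distance between $\Q_g$ and $\Q_0$ tends to zero. We show that the second moment of their likelihood ratio tends to one.

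The likelihood ratio is $\E_{\theta_1}\prod_i\{1+g(y_i+\theta_1\T U_i)\}$. Let $\theta_1'$ be an independent copy of $\theta_1$, and let $g_j$ be the Fourier coefficients of $g$. Integrating over one pair $(U,y)$ under $\Q_0$ gives
\[
\E\big[g(y+\theta_1\T U)\,g(y+(\theta_1')\T U)\big]=\sum_{|j|>J}|g_j|^2\exp\big(-2\pi^2j^2\|\theta_1-\theta_1'\|^2\big).
\]
We have $n\sum_j|g_j|^2=na^2/(2J)=\frac q8\log\log n$. Also $\|\theta_1-\theta_1'\|^2=q\Xi/(10n)$, where $q\Xi$ is chi-square with $q$ degrees of freedom, and $2\pi^2J^2q/(10n)\ge4\log n$. Therefore
\[
\E_{\Q_0}\Big(\frac{d\Q_g}{d\Q_0}\Big)^2\le\E\exp\Big(\frac q8\,n^{-4\Xi}\log\log n\Big).
\]
We split the last expectation into three parts, using the Chernoff bound $\P(\Xi\le x)\le\{x\exp(1-x)\}^{q/2}$ for $0<x<1$. The event $\{\Xi\ge1/2\}$ contributes at most $1+o(1)$. The event $\{(\log n)^{-1/2}\le\Xi<1/2\}$ contributes at most $\exp\{o(q)-0.09q\}\to0$. The event $\{\Xi<(\log n)^{-1/2}\}$ contributes at most
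\[
\exp\Big(\frac q8\log\log n+\frac q2-\frac q4\log\log n\Big)\to0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Sufficiency is Theorem \ref{thm:upper}. For necessity, start from $P_\theta$ with $\theta=0$ and multiply the first feature by $1+c/\sqrt n$. This divides $\beta_1^*$ by the same factor, and changes the law of the sample by $O(c)$ in total variation. For small $c$, an honest interval covers both values with probability bounded away from zero under the original law. Hence $n^{-1/2}=O(\ell_n)$. If $\psi_{n,p}/\ell_n\to\infty$ along a subsequence, then $p\to\infty$ along it. This contradicts Theorem \ref{thm:lower}, whose proof applies along any subsequence. Finally, $(\sqrt n\,\psi_{n,p})^4=p^3(\log\log n)^2/(n\log n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:comp}]
(a) Given $b$, the variable $\hat L(\beta^*)-\hat L(b)$ has nonpositive mean. Its variance is at most $C\|\beta^*-b\|^2/n\le C(p+1)\|\beta^*-b\|_\infty^2/n$. By Chebyshev's inequality, $\P(\beta^*\notin\mathcal C)\le C/\log^2n$.

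Let $P\in\cR$, and use Lemma \ref{lem:regular} with $d=p+1$, so that $\lambda=r\log n$. Put $t=10K\lambda$. With probability tending to one, for all $e$,
\[
e\T\hat S(b)\ge-\lambda,\qquad e\T\hat S(b+te)\ge-\lambda+t/(2K)-Cr\sqrt t\log^3n\ge3\lambda .
\]
For $x>2t$, convexity gives $\hat L(b+xe)-\hat L(b)\ge-\lambda t+3\lambda(x-t)>\lambda x$. Hence $\mathcal C\subset B(b,2t)$ and $|\CI_{\rm LP}|\le40K\lambda$.

(b) Fix an integer $M>1/\min(\epsilon,\eta)$. Given an instance of (A4) in dimension $k$, take $n=k^M$ samples. Then $k<q$ for large $k$. Put
\[
J=\big\lceil10\sqrt{kn/q}\big\rceil,\qquad a=1/\log n .
\]
We transform the samples in four steps.
\begin{enumerate}
\item Draw $\varrho$ distributed as the norm of a $\mathcal N(0,J^2I_q/(20n))$ vector. Since $\E\varrho^2\ge5k$, we have $\varrho^2\ge k$ with probability tending to one. Otherwise stop.
\item Extend each $U_i$ to $\R^q$ by independent standard normal coordinates. Add $\sqrt{\varrho^2-k}\,U_{i,k+1}$ to $y_i$, modulo one. Then apply one uniformly random orthogonal matrix to all the $U_i$.
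\item Replace $y_i$ by $t_0+(y_i+1/4+N_i)/J\bmod1$, where the $N_i$ are independent and uniform on $\{0,\dots,J-1\}$.
\item Independently for each $i$, with probability $1-a$, replace $y_i$ by a new uniform variable.
\end{enumerate}
In the uniform case of (A4), the result has law $\Q_0$. In the other case, after step 2 we have $y_i\equiv-J\theta_1\T U_i+\epsilon_i$. The vector $J\theta_1$ has norm $\varrho$ and a uniform direction, and it is independent of the $U_i$ and the $\epsilon_i$. So $\theta_1\sim\mathcal N(0,I_q/(20n))$, up to $o(1)$ in total variation. Let $f$ be the $1$-periodic density of $\epsilon_i\bmod1$. After step 3, the variables $y_i+\theta_1\T U_i\bmod1$ are independent, with density $f(J(t-t_0)-1/4)$, and they are independent of $\theta_1$ and the $U_i$. The final law is thus within $o(1)$ of $\Q_g$, where
\[
g(t)=a\{f(J(t-t_0)-1/4)-1\}.
\]

Let $F$ be the $1$-periodic function with $F''=f-1$ and $F(0)=0$. It is even, so
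\[
F'(-1/4)=\frac14-\int_0^{1/4}f\le\frac14-\P(0\le\epsilon_1\le1/4)<-0.09 .
\]
Lemma \ref{lem:shift} applies with $G(t)=aJ^{-2}F(J(t-t_0)-1/4)$. For large $n$ it gives
\[
\frac1{t_0}-\frac1{t_g}\ge\frac{c\sqrt{p/n}}{\sqrt k\log n}\ge\delta,\qquad\text{where }\delta=n^{-\epsilon}\sqrt{p/n}.
\]
Now apply the map of Lemma \ref{lem:reduction}, compute $\CI$, and report whether the event $\mathcal A$ in \eqref{eq:advantage} occurs. This takes time polynomial in $k$. If the conclusion of (b) were false, then \eqref{eq:advantage} would bound the advantage of this algorithm away from zero for all large $k$. This contradicts (A4).
\end{proof}

\subsection{Proof of Auxiliary Results}

\begin{proof}[Proof of Claim \ref{claim}]
Let the subscript $-1$ denote the coordinates $2,\dots,p$. The conditions of \citet{wang2018} include sub-Gaussian features, the bounds on $\|\beta^*\|$ and on the eigenvalues of $D$, and $|\beta_1^*|\ge c$. They also imply that $x^jf_Y(x\mid X_{-1})$ is uniformly bounded and Lipschitz in $x$ for $j=0,1,2$, where $f_Y$ is the conditional density of $X_1$ given $(Y,X_{-1})$. Near $\beta^*$,
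\[
e\T D(\beta)e=\frac1{|\beta_1|}\E\big[(e_0+e_1x_\beta+e_{-1}\T X_{-1})^2f_Y(x_\beta\mid X_{-1})\big],\qquad
x_\beta=\frac{Y-\beta_0-\beta_{-1}\T X_{-1}}{\beta_1}.
\]
We have $\|x_\beta-x_{\beta'}\|_{L^2}\le C\|\beta-\beta'\|$. Expanding the square and using the Cauchy--Schwarz inequality shows that $D(\cdot)$ is Lipschitz.

Under $P_\theta$ with $\|\theta\|\le1$, the vector $Z=(Y,T-\theta\T U,U\T)\T$ is sub-Gaussian with an absolute constant. The same is then true under any law with likelihood ratio at most two. Given $Y$, the variable $Z\T\beta$ is normal with mean $\beta_0Y+\beta_1$ and variance $\beta_1^2+\|\beta_{-1}-\beta_1\theta\|^2$. For $\beta_1>0$, $L$ is therefore a fixed smooth function of $(\beta_0,\beta_1,\|\beta_{-1}-\beta_1\theta\|^2)$. Its third derivative near $\beta^*=(0,1,\theta\T)\T/t_0$ is bounded by an absolute constant. Finally,
\[
e\T De=t_0f_0(t_0)\big\{e_0^2+t_0^2e_1^2+\|e_{-1}-e_1\theta\|^2\big\},
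\]
which lies between two positive absolute constants.
\end{proof}

\end{document}
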